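\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Global Convergence of EM for truncated mixtures of two Gaussians:\\ sharp thresholds and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagarajan and Panageas \cite{NP20} studied the population Expectation-Maximization (EM) algorithm for a truncated mixture $\frac12\mathcal N(\mu,\Sigma)+\frac12\mathcal N(-\mu,\Sigma)$ in which a sample survives with probability $\alpha$. In dimension $d>1$ they proved global convergence \emph{assuming} that the update rule has exactly three fixed points, and a local rate $1-\Omega(\alpha^6)$. We replace the assumption by sharp, dimension-free conditions on the truncation, and we find the optimal rate. Let $m=|\Sigma^{-1/2}\mu|$. For convex truncation sets the threshold is $\alpha=1/2$. Above it, randomly initialized EM converges almost surely to $\pm\mu$ once $m$ exceeds a constant depending only on $\alpha$. Just below it, EM can fail with probability tending to one as $d\to\infty$. For arbitrary sets, the least mass whose removal can create a spurious attracting fixed point is $\exp(-m^2/2+(c_*+o(1))m^{5/3})$, where $c_*=\sqrt3\,(2\pi)^{-1/6}$. For fixed $m$ and every truncation, the local rate is $1-\Omega(\alpha^2/\log^{4/3}(e/\alpha))$, and $1-\Omega(\alpha^2)$ if $d=1$. Neither rate can be improved.
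\end{abstract}

\section{Introduction}
The Expectation-Maximization (EM) algorithm \cite{DLR77} fits a model with latent variables by alternating two steps. It computes the posterior of the latent variables under the current parameter, and then maximizes the resulting expected complete log-likelihood. The likelihood never decreases, but general theory promises only that limit points are stationary \cite{W83}.

For a balanced mixture of two Gaussians with known covariance, much more is known. Local convergence was established in \cite{BWY15} and global convergence in \cite{DTZ17,XHM16}. With three components, spurious local maxima appear and trap EM \cite{JZBWJ16}. All of these papers assume that every sample is observed.

In a truncated model, samples outside a set $S$ are lost. A single Gaussian can still be estimated efficiently, because its truncated log-likelihood is concave in the natural parameters \cite{DGTZ18}. For mixtures, EM has been developed for box truncation \cite{MJ88,LS12}, and a different algorithm learns censored univariate mixtures \cite{TA23}.

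The closest work to ours is that of Nagarajan and Panageas \cite{NP20}. For two symmetric components they proved that randomly initialized population EM finds the true mean when $d=1$. For $d>1$ they reached the same conclusion under the hypothesis that $-\mu,0,\mu$ are the only fixed points. They verified this hypothesis for rotation invariant truncations, and gave numerical evidence that it already fails for a rectangle. They left open whether additional fixed points can attract EM. The later gradient variant of \cite{NPPVY23} also has a global guarantee for $d=1$ and a local one for $d>1$.

\subsection{Our results and techniques}
A truncation is a measurable function $S:\RR^d\to[0,1]$, where $S(x)$ is the probability that a sample at $x$ is kept. Sets are identified with their indicators. Let $\alpha>0$ be the probability that a sample from the mixture is kept, and let $m=|\Sigma^{-1/2}\mu|>0$. We say that EM \emph{converges globally} if it converges to $\mu$ or $-\mu$ from Lebesgue-almost every initial point. Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $c,C$ are positive absolute constants that may change from line to line. No constant depends on $d$. EM commutes with linear changes of variables, so we take $\Sigma=I$.

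\begin{theorem}[Convex truncation]\label{thm:convex}
Let $S$ be a convex set or, more generally, a log-concave function.
\begin{enumerate}
\item[(a)] If each component survives with probability at least $\beta>0$ and $m\ge\exp(C/\beta^5)$, then EM converges globally. This applies whenever $\alpha>1/2$, with $\beta=2\alpha-1$.
\item[(b)] There is an absolute constant $\alpha_0<1$ such that $\alpha\ge\alpha_0$ implies global convergence for every $m$.
\item[(c)] For all $m\ge C$ and $d\ge2$, there is an intersection of two half-spaces with $\alpha\ge\frac12-\Phi(-m/\sqrt8)$ for which EM does not converge globally. If $d\ge4$ and the initial point has a rotation invariant law, EM converges to $\pm\mu$ with probability at most $Cm^2/\sqrt d$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Arbitrary truncation]\label{thm:general}
Let $c_*=\sqrt3\,(2\pi)^{-1/6}$. In (b) and (c), let $\varepsilon\in(0,1)$ and let $m$ be sufficiently large in terms of $\varepsilon$ alone.
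\begin{enumerate}
\item[(a)] For every $m$ and every $S$ with $\alpha\ge\Phi(m+C)$, EM converges globally.
\item[(b)] For every $S$ with $\alpha\ge\Phi(m-(c_*-\varepsilon)m^{2/3})$, all fixed points other than $\pm\mu$ are unstable. If $S$ also has bounded support, EM converges globally.
\item[(c)] For every $d\ge2$, there is a bounded set with $\alpha\ge\Phi(m-(c_*+\varepsilon)m^{2/3})$ for which EM has an attracting fixed point other than $\pm\mu$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimal rates]\label{thm:rates}
Let $S$ be arbitrary and let $\bar m=\min(m,1)$.
\begin{enumerate}
\item[(a)] If $d=1$ and $\mu>0$, then for every $\lambda_0>0$ the iterates satisfy
\[|\lambda_{t+1}-\mu|\le\Big(1-\frac{c\,\alpha^2\min(\lambda_t,\mu,1)^2}{1+|\lambda_t-\mu|}\Big)|\lambda_t-\mu| ,\]
and $\lambda_{t+1}$ lies between $\lambda_t$ and $\mu$. The case $\lambda_0<0$ is symmetric.
\item[(b)] For every $d$, the local rate, that is, the spectral radius of the Jacobian of the update rule at $\pm\mu$, is at most $1-c\,\bar m^2\alpha^2/\log^{4/3}(e/\alpha)$.
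\item[(c)] For all $m\le1$ and $\alpha\le c$, some set with survival probability $\alpha$ has local rate at least $1-Cm^2\alpha^2$ if $d=1$, and at least $1-Cm^2\alpha^2/\log^{4/3}(e/\alpha)$ if $d\ge2$.
\end{enumerate}
\end{theorem}

\begin{remark}
The constant $\alpha_0$ and the constant in Theorem \ref{thm:general}(a) come from a compactness argument and are not explicit. As in \cite{NP20}, all statements concern population EM.
\end{remark}

Theorem \ref{thm:convex} covers boxes, half-spaces and balls with arbitrary centers. Our convergence results are not obtained by verifying the hypothesis of \cite{NP20}, which can fail for $\alpha$ arbitrarily close to one (Remark \ref{rem:more}). The counterexamples show that this hypothesis cannot simply be deleted. For fixed $m$ and small $\alpha$, both rates in \cite{NP20} are $1-\Omega(\alpha^6)$, and Theorem \ref{thm:rates} gives their sharp forms. Its last part also shows that the factor $\bar m^2$ is unavoidable.

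\paragraph{Technical Overview}
We use the symmetrization of $S$ and the Jacobian formula of \cite{NP20}. Instead of counting fixed points, we show that all the unwanted ones are unstable. To do so at $\lambda$, it is enough to work in a plane containing $\lambda$ and $\mu$. For large $m$, a spurious stable fixed point must lie deep inside the removed region, in the sense that $\mathcal N(\lambda,I)$ almost never survives the symmetrized truncation. Computing the required depth gives $c_*$.

For convex $S$ the difficulty is that $S\cup(-S)$ is not convex. We overcome it with a sharp inequality for log-concave variables (Lemma \ref{lem:logconcave}). The local rate is governed by the anti-concentration of $(v\cdot x)\tanh(\mu\cdot x)$. The logarithm comes from the singularity of the density of a product of two Gaussians.

\section{Background}
\subsection{Truncated Mixture Model}
Take $\mu=me_1$. Write $\gamma_\theta$ for $\mathcal N(\theta,I)$ and for its density, and put $\Lambda(t)=\log(e/t)$. Let $S_\pm(x)=S(\pm x)$ and $\bar S=(S_++S_-)/2$, and define
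\[Z(\theta)=\int\bar S\,d\gamma_\theta,\qquad \PP_\theta=\bar S\gamma_\theta/Z(\theta).\]
Then $Z$ is even and $Z(\mu)=\alpha$. An even function has the same expectation under $\PP_\theta$ as under the truncated mixture with means $\pm\theta$. Since $\bar S$ is even, $\EE_\theta[x\tanh(\theta\cdot x)]=\EE_\theta[x]$.

\subsection{EM Algorithm}
Up to an additive constant, the population log-likelihood is $L=F-\psi$, where
\[F(\lambda)=\EE_\mu\log\cosh(\lambda\cdot x),\qquad\psi(\lambda)=\log\int e^{\lambda\cdot x}\bar S\,d\gamma_0 .\]
Both functions are smooth and even, with positive definite Hessians
\[B(\lambda)=\nabla^2F(\lambda)=\EE_\mu[xx^T\sech^2(\lambda\cdot x)],\qquad A(\lambda)=\nabla^2\psi(\lambda)=\Cov_\lambda(x).\]
The update $\lambda_{t+1}=T(\lambda_t)$ derived in \cite{NP20} is defined by
\begin{equation}\label{eq:EM}
\EE_{T(\lambda)}[x]=\EE_\mu[x\tanh(\lambda\cdot x)],\qquad\text{that is,}\qquad\nabla\psi(T(\lambda))=\nabla F(\lambda).
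\end{equation}
Its fixed points are the critical points of $L$.

\begin{remark}[Changing the dimension]\label{rem:dim}
Let $V$ be a subspace containing $\mu$, and replace $S$ by its standard Gaussian average over $V^\perp$. The restrictions of $Z,F,\psi$ to $V$ do not change. Thus a fixed point in $V$ stays fixed, and the quadratic forms $A,B$ keep their values on $V$. Log-concavity of $S$ is preserved, since marginals of log-concave functions are log-concave \cite{P73}. We may also add coordinates on which $S$ does not depend.
\end{remark}

\section{Properties of the EM Update Rule}
\subsection{Properties of the Dynamics}
For a unit vector $e$, let $a(e)=\EE_\mu|e\cdot x|$. The measure $\bar S\gamma_0$ is even and absolutely continuous, so it charges $\{e\cdot x>a(e)\}$. By compactness, there is $\kappa>0$ such that it gives mass at least $\kappa$ to $\{e\cdot x>a(e)+\kappa\}$ for every $e$. Hence $\psi(te)\ge t(a(e)+\kappa)+\log\kappa$ for $t\ge0$, whereas $F(te)$ and $te\cdot\nabla F(\lambda)$ are at most $ta(e)$. It follows that $L$ has compact superlevel sets, and that $\theta\mapsto\theta\cdot\nabla F(\lambda)-\psi(\theta)$ has a unique maximizer $T(\lambda)$.

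The Jacobian $DT(\lambda)=A(T(\lambda))^{-1}B(\lambda)$ is invertible, so preimages of null sets under $T$ are null. Convexity of $F$ gives
\begin{equation}\label{eq:ascent}
L(\lambda_{t+1})-L(\lambda_t)\ge\psi(\lambda_t)-\psi(\lambda_{t+1})-\nabla\psi(\lambda_{t+1})\cdot(\lambda_t-\lambda_{t+1})\ge0 .
\end{equation}
Thus each orbit is bounded, and along it the gain is at least a positive multiple of $|\lambda_{t+1}-\lambda_t|^2$. The steps tend to zero and all limit points are fixed points. Finally, as observed in \cite{NP20},
\begin{equation}\label{eq:gap}
A(\mu)-B(\mu)=\Cov_\mu\big(x\tanh(\mu\cdot x)\big)\succ0 ,
\end{equation}
so $\pm\mu$ are attracting, and isolated among the fixed points.

\begin{definition}[Unstable/Dominated]
Let $R_\lambda(v)=v^TB(\lambda)v/v^TA(\lambda)v$. A fixed point $\lambda$ is \emph{unstable} if $R_\lambda(v)>1$ for some $v$, equivalently if $DT(\lambda)$ has an eigenvalue greater than one. It is a \emph{dominated saddle} if $R_\lambda(e_1)>1$ and $R_\lambda(e_1)>R_\lambda(v)$ for all nonzero $v\perp\mu$.
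\end{definition}

By the Courant--Fischer theorem, the largest eigenvalue of $DT$ at a dominated saddle is simple and greater than one.

\subsection{Two Basic Lemmas}
Fixed points need not be isolated, and we do not know a priori that orbits converge. The first lemma handles this, in case (i) by the classical method of invariant cones.

\begin{lemma}[Avoiding saddles]\label{lem:avoid}
EM converges globally if either (i) all fixed points other than $\pm\mu$ are dominated saddles, or (ii) they are all unstable and $S$ has bounded support.
\end{lemma}
\begin{proof}
(i) For an integer $n$, let $\mathcal K$ be the compact set of fixed points other than $\pm\mu$ with $L\ge-n$. An orbit that does not converge to $\pm\mu$ approaches one of these countably many sets. So it suffices to treat one $\mathcal K$.

For $\lambda$ near $\mathcal K$, let $\Pi_\lambda$ be the top spectral projection of $A(\lambda)^{-1}B(\lambda)$. It is orthogonal for the norm $\|v\|_\lambda^2=v^TA(\lambda)v$ and depends continuously on $\lambda$. Let $\mathcal C_\lambda=\{v:\|v-\Pi_\lambda v\|_\lambda\le\|\Pi_\lambda v\|_\lambda\}$. There are $\eta,\kappa>0$ such that, if $\operatorname{dist}(\lambda,\mathcal K)\le\eta$, $v\in\mathcal C_\lambda$ and $|v|\le\eta$, then $\lambda'=T(\lambda)$ and $v'=T(\lambda+v)-T(\lambda)$ satisfy
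\[v'\in\mathcal C_{\lambda'},\qquad\|\Pi_{\lambda'}v'\|_{\lambda'}\ge(1+\kappa)\|\Pi_\lambda v\|_\lambda,\qquad|v'-v|\ge\kappa|v|,\qquad|v'|\le|v|/\kappa .\]
Indeed, these hold with a uniform margin when $\lambda\in\mathcal K$ and $v'$ is replaced by $DT(\lambda)v$. They persist by uniform continuity.

Let $W$ be the closed set of points whose orbits stay within $\eta$ of $\mathcal K$ and have all steps of length at most $\kappa^2\eta/3$. Suppose $\lambda,\lambda+v\in W$ with $v\in\mathcal C_\lambda$ and $0<|v|\le\eta$. The difference $v_t$ of the two orbits grows until, for some $t$, $|v_t|\le\eta<|v_{t+1}|$. Then $|v_{t+1}-v_t|\ge\kappa|v_t|\ge\kappa^2\eta$, which contradicts the bound on the steps. Since $\mathcal C_\lambda$ has nonempty interior, $W$ has no Lebesgue density point and is null. Every orbit approaching $\mathcal K$ starts in the null set $\bigcup_tT^{-t}(W)$.

(ii) Here $L$ is real analytic. A bounded sequence converges if, for an analytic $L$ and some $\sigma>0$, it satisfies $L(\lambda_{t+1})-L(\lambda_t)\ge\sigma|\nabla L(\lambda_t)||\lambda_{t+1}-\lambda_t|$ and moves only when $L$ increases \cite[Theorem 3.2]{AMA05}. Both conditions follow from \eqref{eq:ascent} and $\nabla L(\lambda_t)=\nabla\psi(\lambda_{t+1})-\nabla\psi(\lambda_t)$. For a $C^1$ map with everywhere invertible Jacobian, the initial points whose orbits converge to an unstable fixed point form a null set \cite[Theorem 2]{LPPSJR17}.
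\end{proof}

The second lemma collects standard estimates. Similar ones are used in \cite{DGTZ18}.

\begin{lemma}[Gaussian estimates]\label{lem:gauss}
Let $q$ be a probability density with mean $z$, and let $0<\zeta\le1$.
\begin{enumerate}
\item If $Z(\theta)\ge\Phi(s)$, then $Z(\lambda)\ge\Phi(s-|\lambda-\theta|)$ for all $\lambda$.
\item If $d=2$ and $q\le\gamma_\theta/\zeta$, then $\EE_q|x-\theta|^2\le2\Lambda(\zeta)$.
\item If $q\le S'\gamma_\theta/\zeta$ for a truncation $S'$, then $\int S'd\gamma_\lambda\ge\zeta e^{-|\lambda-z|^2/2}$ for all $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement is the Neyman--Pearson lemma. For the second, integrate the bound $q(|x-\theta|^2>2t)\le\min(1,e^{-t}/\zeta)$. For the third, Jensen's inequality gives $\int S'd\gamma_\lambda\ge\zeta\,\EE_q[\gamma_\lambda/\gamma_\theta]\ge\zeta\exp(\frac12|z-\theta|^2-\frac12|z-\lambda|^2)$.
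\end{proof}

For a fixed point $\lambda$ in dimension two, we write
\[y=\EE_\lambda[x]=\EE_\mu[x\tanh(\lambda\cdot x)],\qquad\tau=\EE_\mu\tanh(\lambda\cdot x),\qquad D=(\EE_\lambda|x-\lambda|^2)^{1/2}.\]
Lemma \ref{lem:gauss}(2) gives
\begin{equation}\label{eq:basic}
|y-\tau\mu|\le\sqrt{2\Lambda(\alpha)},\qquad D^2=|\lambda-y|^2+\tr A(\lambda)\le2\Lambda(Z(\lambda)).
\end{equation}
For $r\ge0$ we have $\Phi(-r)\ge\phi(r+1)$, so $2\Lambda(\Phi(-r))\le(r+3)^2$. Therefore, if $\alpha\ge1/2$ and $Z(\theta)\ge\Phi(s)$,
\begin{equation}\label{eq:depth}
|\lambda-\tau\mu|-2\le D\le(|\lambda-\theta|-s)_++3 .
\end{equation}

\section{Single Dimensional Convergence}\label{sec:single}
The next proof sharpens the correlation argument of \cite{NP20}. The gain comes from bounding both sides of the update equation by the same moment, which then cancels.

\begin{proof}[Proof of Theorem \ref{thm:rates}(a)]
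Let $\lambda>0$ with $\lambda\ne\mu$, and let $\lambda'=T(\lambda)>0$. Put $r=|x|$ and $g_\theta(r)=r\tanh(\theta r)$. Let $J(r)\propto\cosh(\lambda'r)/\cosh(\mu r)$ be the likelihood ratio of $r$ under $\PP_{\lambda'}$ and $\PP_\mu$, and choose $r_0\ge0$ with $J(r_0)=1$. By \eqref{eq:EM},
\begin{equation}\label{eq:one}
\EE_\mu[g_\lambda-g_{\lambda'}]=\EE_\mu\big[(g_{\lambda'}(r)-g_{\lambda'}(r_0))(J(r)-1)\big].
\end{equation}
The left side has the sign of $\lambda-\lambda'$. The integrand on the right has the sign of $\lambda'-\mu$. Hence $\lambda'$ lies between $\lambda$ and $\mu$.

Set $\nu=\min(\lambda,\mu,1)$, $k(r)=\tanh(\nu r)$, $k^*(r)=k(\max(r,r_0))$ and $\Delta=|\lambda'-\mu|$. Since $r\sech(\nu r)\le k(r)/\nu$, the left side of \eqref{eq:one} is at most $|\lambda-\lambda'|\,\EE_\mu[k^2]/\nu^2$ in absolute value.

For the right side, the derivatives in $r$ satisfy $g_{\lambda'}'\ge k$ and $|(\log J)'|\ge\Delta k$. Concavity gives $|\int_{r_0}^rk|\ge|r-r_0|k^*(r)/2$, and $|J-1|\ge\frac12\min(|\log J|,1)$. So, with $G=\{|r-r_0|\ge\alpha/4\}$, the right side is at least $c\alpha^2\min(\Delta,1)\,\EE_\mu[(k^*)^2\mathbf 1_G]$ in absolute value.

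The density of $r$ is at most $1/\alpha$, so $\PP_\mu(G)\ge1/2$. If $r\notin G$ and $r'\in G$, then $r\le2\max(r',r_0)$, so $k(r)\le2k^*(r')$. Thus $\EE_\mu[k^2]\le5\,\EE_\mu[(k^*)^2\mathbf 1_G]$. Comparing the two sides gives
\[|\lambda-\lambda'|\ge c\alpha^2\nu^2\min(\Delta,1)\ge\frac{c\alpha^2\nu^2\Delta}{1+|\lambda-\mu|}.\]
The claim follows because $|\lambda-\mu|=|\lambda-\lambda'|+\Delta$.
\end{proof}

\section{Multi-Dimensional Convergence}
We begin with three lemmas that locate and classify the fixed points. We then prove the positive parts of Theorems \ref{thm:convex} and \ref{thm:general}, and end with the counterexamples.

\begin{lemma}[Light truncation]\label{lem:light}
If $\alpha\ge\Phi(m+6)$, then every fixed point satisfies $|\lambda|\le m+6$ and $Z(\lambda)\ge1/2$.
\end{lemma}
\begin{proof}
Reduce to $d=2$ by Remark \ref{rem:dim}. The point $\tau\mu$ is within $m$ of $\mu$ or $-\mu$, so $Z(\tau\mu)\ge\Phi(6)$. Inequality \eqref{eq:depth} with $\theta=\tau\mu$ and $s=6$ forces $|\lambda-\tau\mu|\le6$. Now apply Lemma \ref{lem:gauss}(1).
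\end{proof}

\begin{lemma}[Bounded separation]\label{lem:bounded}
For every $m_1$ there is $\delta>0$ such that, if $0<m\le m_1$ and $\alpha\ge1-\delta$, all fixed points other than $\pm\mu$ are dominated saddles.
\end{lemma}
\begin{proof}
Otherwise there are instances with $\alpha_n\to1$, fixed points $\lambda_n\ne\pm\mu_n$, and unit vectors $v_n\perp e_1$ such that
\begin{equation}\label{eq:bad}
R_{\lambda_n}(e_1)\le\max(1,R_{\lambda_n}(v_n)).
\end{equation}
By Remark \ref{rem:dim} we may take $d=3$. By Lemma \ref{lem:light} we may assume $(\lambda_n,\mu_n)\to(\lambda_\infty,\mu_\infty)$. Lemma \ref{lem:gauss}(1) gives $\int(1-\bar S_n)\,d\gamma_0\to0$. By Cauchy--Schwarz, $F_n$ and $\psi_n$ therefore converge to their untruncated versions, locally uniformly with all derivatives in $(\lambda,\mu)$.

Without truncation, Gaussian integration by parts turns the fixed point equation into
\[\lambda\,\EE_\mu\tanh^2(\lambda\cdot x)=\mu\,\EE_\mu\tanh(\lambda\cdot x).\]
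So $\lambda_\infty$ is a multiple of $\mu_\infty$. By Section \ref{sec:single}, $\lambda_\infty\in\{0,\pm\mu_\infty\}$, as is known from \cite{DTZ17,XHM16}.

Suppose $\mu_\infty\ne0$. By \eqref{eq:gap}, for large $n$ the function $L_n$ is strictly concave on fixed balls around $\pm\mu_\infty$. Its only critical points there are $\pm\mu_n$, so $\lambda_\infty=0$. Then $A_n(\lambda_n)\to I$ and $B_n(\lambda_n)\to I+\mu_\infty\mu_\infty^T$, contradicting \eqref{eq:bad}.

Suppose $\mu_\infty=0$. Then $\epsilon_n=\max(|\lambda_n|,|\mu_n|)\to0$, and we use a low signal expansion of the kind studied in \cite{KB23}. The difference $L(\mu)-L(\lambda)$ is the Kullback--Leibler divergence between the two symmetrized truncated mixtures. Their densities relative to $\PP_0$ are
\[\frac{\cosh(\theta\cdot x)}{\EE_0\cosh(\theta\cdot x)}=1+\tfrac12\big((\theta\cdot x)^2-\EE_0(\theta\cdot x)^2\big)+O(|\theta|^4),\qquad\theta\in\{\mu,\lambda\}.\]
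Hence its Taylor polynomial of degree four in $(\lambda,\mu)$ is $\frac18\Var_0((\lambda\cdot x)^2-(\mu\cdot x)^2)$. Substitute $(\lambda,\mu)=\epsilon_n(a,b)$ and divide by $\epsilon_n^4$. The resulting functions converge locally in $C^2$ to $Q(a,b)=\frac14\|aa^T-bb^T\|_F^2$, for which
\[\nabla_aQ=|a|^2a-(a\cdot b)b,\qquad\nabla_a^2Q=|a|^2I+2aa^T-bb^T.\]
Pass to a subsequence with $(\lambda_n,\mu_n)/\epsilon_n\to(a,b)$. Then $\nabla_aQ=0$ and $\max(|a|,|b|)=1$, so $b=e_1$ and $a\in\{0,\pm e_1\}$. The Hessian is positive definite at $a=\pm e_1$, which excludes these points as before. Thus $a=0$ and $\epsilon_n^{-2}\nabla^2L_n(\lambda_n)\to e_1e_1^T$. Since $A_n(\lambda_n)\to I$, we get $(R_{\lambda_n}(v)-1)/\epsilon_n^2\to v_1^2$ uniformly over unit vectors $v$. This again contradicts \eqref{eq:bad}.
\end{proof}

\begin{lemma}[Large separation]\label{lem:large}
Let $\lambda\ne\pm\mu$ be a fixed point with $\min(\alpha,Z(\lambda))\ge\zeta$. If $m\ge(e/\zeta)^C$, then $\lambda$ is a dominated saddle.
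\end{lemma}
\begin{proof}
Let $K=\sqrt{\Lambda(\zeta)}\ge1$. The hypothesis reads $m\ge e^{C_0K^2}$, where $C_0$ is as large as we need. For a unit vector $v$, the density of $v\cdot x$ under $\PP_\theta$ is at most $1/Z(\theta)$. Hence
\begin{equation}\label{eq:Alower}
A(\theta)\succeq Z(\theta)^2I/12\qquad\text{for all }\theta .
\end{equation}
Lemma \ref{lem:gauss}(2), applied to planar marginals, gives $A_{11}(\lambda)\le2K^2$, and $v^TB(\lambda)v\le2K^2$ for unit $v\perp\mu$. Thus $R_\lambda(v)\le e^{CK^2}$ for $v\perp\mu$. It suffices to prove $B_{11}(\lambda)\ge m^2e^{-CK^2}$, with $C$ independent of $C_0$.

For this, reduce to $d=2$ and assume $b=\lambda\cdot\mu\ge0$. By \eqref{eq:basic}, $|\lambda-\tau\mu|\le3K$, so $|\lambda|\le b/m+3K$. The event $|x-\mu|\le5K$ has $\PP_\mu$-probability at least $0.9$. On it, $x_1\ge m/2$ and $|\lambda\cdot x-b|\le b/2+15K^2$. If $b\le34K^2$, this gives the required bound on $B_{11}$.

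Suppose instead that $b>34K^2$. Then $\lambda\cdot x\ge2$ on that event, so $\tau\ge3/4$ and $|\lambda-\mu|\le m/3$. Whenever $|\theta-\mu|\le m/3$ and $|x-\mu|\le m/4$, we have $\theta\cdot x\ge m^2/3$. Together with $\PP_\mu\le\gamma_\mu/\zeta$, this yields $1-\tau\le e^{-cm^2}$, and $\|B(\theta)\|\le e^{-cm^2}$ for all such $\theta$. In particular $|\lambda-\mu|\le4K$. On the ball $|\theta-\mu|\le4K$, Lemma \ref{lem:gauss}(3) with $q=\PP_\mu$ gives $Z(\theta)\ge e^{-CK^2}$. By \eqref{eq:Alower}, $L$ is strictly concave on this ball. So $\lambda=\mu$, a contradiction.
\end{proof}

\subsection{Convex Truncation}
The following inequality is proved in Appendix \ref{app}. Equality holds when $U$ is uniform and $s$ is the sign of $U-(a+b)/2$.

\begin{lemma}[Log-concave correlation]\label{lem:logconcave}
Let $U$ have a log-concave density supported in $[a,b]$. Let $s\in[-1,1]$ be a random variable with $\EE s=2p-1$. Then $\EE[Us]\le p^2b-(1-p)^2a$.
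\end{lemma}

\begin{lemma}[Mass at fixed points]\label{lem:mass}
Let $S$ be log-concave with $\int S_\pm\,d\gamma_\mu\ge\beta$. Then every fixed point satisfies $Z(\lambda)\ge\exp(-C\Lambda(\beta)^2/\beta^4)$.
\end{lemma}
\begin{proof}
Reduce to $d=2$, and write $\lambda-y=|\lambda-y|e$ with $|e|=1$. We will construct a point $z$ near $y$, further than $y$ in direction $e$, around which $S_+$ or $S_-$ has substantial mass.

Let $\mu+X_\pm$ have density proportional to $S_\pm\gamma_\mu$. Then $\PP_\mu$ is a mixture of these two laws, with weights $w_\pm\ge\beta/2$. Put $U_\pm=e\cdot X_\pm$ and $s_\pm=\tanh(\lambda\cdot(\mu+X_\pm))$. Each $U_\pm$ is log-concave, and
\[\tau=\sum_\pm w_\pm\EE s_\pm,\qquad e\cdot(y-\tau\mu)=\sum_\pm w_\pm\EE[U_\pm s_\pm].\]

\emph{Step 1: removing the tails.} Let $\epsilon=c\beta^3$ and $r=\sqrt{2\Lambda(\epsilon\beta)}$, with $c$ so small that $8\epsilon r\le\beta^2/32$. Let $a_\pm$ and $b_\pm$ be the $\epsilon$- and $(1-\epsilon)$-quantiles of $U_\pm$. By Lemma \ref{lem:gauss}(2), the conditional mean of $|X_\pm|$ on either tail is at most $r$. In particular $|a_\pm|,|b_\pm|\le r$.

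Let $\EE'$ denote expectation conditional on $U_\pm\in[a_\pm,b_\pm]$. Put $M_\pm=\EE'[U_\pm s_\pm]$, $p_\pm=(1+\EE's_\pm)/2$ and $p=(1+\tau)/2$. Then
\begin{equation}\label{eq:tails}
|M_\pm-\EE[U_\pm s_\pm]|\le4\epsilon r,\qquad\Big|p-\sum_\pm w_\pm p_\pm\Big|\le2\epsilon .
\end{equation}
The conditional density of $U_\pm$ is at most $1/\beta$, so
\begin{equation}\label{eq:margin}
p_\pm b_\pm-(1-p_\pm)a_\pm-M_\pm=\EE'\Big[(b_\pm-U_\pm)\frac{1+s_\pm}2+(U_\pm-a_\pm)\frac{1-s_\pm}2\Big]\ge\frac\beta8 .
\end{equation}

\emph{Step 2: choosing $S_+$ or $S_-$.} Define $\ell_\pm(t)=tb_\pm-(1-t)a_\mp$. We claim that for one sign $\sigma$,
\begin{equation}\label{eq:choice}
\sum_\pm w_\pm M_\pm\le\sum_\pm w_\pm\ell_\sigma(p_\pm)-\beta^2/16 .
\end{equation}
By symmetry assume $b_+\ge b_-$. If also $a_+\ge a_-$, take $\sigma=+$ and use \eqref{eq:margin}. Otherwise $[a_-,b_-]\subset[a_+,b_+]$, and \eqref{eq:margin} gives $M_-\le\ell_\sigma(p_-)-\beta/8$ for both signs. By Lemma \ref{lem:logconcave} and $b_-\ge a_-$,
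\[M_+\le p_+^2b_+-(1-p_+)^2a_+\le p_+\ell_+(p_+)+(1-p_+)\ell_-(p_+).\]
So $M_+\le\ell_\sigma(p_+)$ for one sign, which proves \eqref{eq:choice}. Relabel so that $\sigma=+$. Since $\ell_+$ is affine with slope at most $2r$ in absolute value, \eqref{eq:tails} yields
\[e\cdot(y-\tau\mu)\le\ell_+(p)-\beta^2/32 .\]

\emph{Step 3: convexity.} Let
\[z_1=\mu+\EE[X_+\mid U_+\ge b_+],\qquad z_2=-\mu-\EE[X_-\mid U_-\le a_-],\qquad z=pz_1+(1-p)z_2 .\]
Then $e\cdot(z-\tau\mu)\ge\ell_+(p)$ and $|z-\tau\mu|\le r$. Hence $e\cdot(z-y)\ge\beta^2/32$ and $|z-y|^2\le C\Lambda(\beta)$.

The points $z_1,z_2$ are means of densities bounded by $S_+\gamma_{\mu}/(\epsilon\beta)$ and $S_+\gamma_{-\mu}/(\epsilon\beta)$, respectively. The function $H(\theta)=-\log\int S_+\,d\gamma_\theta$ is convex \cite{P73}. By Lemma \ref{lem:gauss}(3),
\[H(\lambda)\le pH(\lambda+z_1-z)+(1-p)H(\lambda+z_2-z)\le\log\frac1{\epsilon\beta}+\frac12|\lambda-z|^2 .\]
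Since $\bar S\ge S_+/2$, combining this with \eqref{eq:basic} gives
\[|\lambda-y|^2\le2\Lambda(Z(\lambda))\le C\Lambda(\beta)+|\lambda-z|^2\le C\Lambda(\beta)+|\lambda-y|^2-\frac{\beta^2}{16}|\lambda-y| .\]
Thus $|\lambda-y|\le C\Lambda(\beta)/\beta^2$. The same chain of inequalities now bounds $\Lambda(Z(\lambda))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}(a),(b)]
Part (a) follows from Lemmas \ref{lem:mass}, \ref{lem:large} and \ref{lem:avoid}(i), since $\alpha\ge\beta$ and $\Lambda(\beta)^2\le C/\beta$. If $\alpha\ge3/4$, it covers all $m$ above an absolute constant $m_1$. Lemmas \ref{lem:bounded} and \ref{lem:avoid}(i) cover $m\le m_1$, which proves (b).
\end{proof}

\subsection{Arbitrary Truncation}
\begin{proof}[Proof of Theorem \ref{thm:general}(a)]
For $m$ above an absolute constant $m_1$, use Lemma \ref{lem:light} and Lemma \ref{lem:large} with $\zeta=1/2$. For $m\le m_1$, use Lemma \ref{lem:bounded}, choosing $C\ge6$ with $\Phi(C)\ge1-\delta$. Conclude by Lemma \ref{lem:avoid}(i).
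\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}(b)]
By Lemma \ref{lem:avoid}(ii), only the first assertion needs proof. Suppose it fails along a sequence with $m\to\infty$. We may take $d=2$ and a fixed point $\lambda\ne\pm\mu$ with $B(\lambda)\preceq A(\lambda)$ and $b=\lambda\cdot\mu\ge0$. Put $\ell=|\lambda|$ and $s=m-(c_*-\varepsilon)m^{2/3}$. If $|\lambda-\mu|\le s$, then $Z(\lambda)\ge1/2$, contradicting Lemma \ref{lem:large}. So \eqref{eq:depth} reads
\begin{equation}\label{eq:far}
|\lambda-\tau\mu|-2\le D\le|\lambda-\mu|-s+3 .
\end{equation}

\emph{Upper bound on $D$.} The total variation distance between $\PP_\mu$ and $\gamma_\mu$ is at most $1-\alpha\le e^{-m^2/4}$. Hence $\tau=\EE\tanh(b+\ell g)+O(e^{-m^2/4})$, where $g\sim\mathcal N(0,1)$, and the main term is nonnegative. Also \eqref{eq:far} gives $(1-\tau)m\ge s-5$. Together these give $|\tau|m=O(m^{2/3})$. Using $b\ge0$ and \eqref{eq:far} again,
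\[\sqrt{\ell^2+m^2}-\ell\ge|\lambda-\mu|-\ell\ge s-5-|\tau|m=m-O(m^{2/3}).\]
It follows that $\ell=O(m^{2/3})$, and then $|\lambda-\mu|\le m+O(m^{1/3})$. Therefore
\begin{equation}\label{eq:Dupper}
D\le(c_*-\varepsilon+o(1))m^{2/3}.
\end{equation}

\emph{Lower bound on $D$.} Let $\xi$ be independent of $g$ with density $\frac12\sech^2$, and let $Y=\xi-\ell g$. Then $\EE\tanh(b+\ell g)=\Pr(|Y|\le b)$, and $\EE\sech^2(b+\ell g)$ is twice the density of $Y$ at $b$. The variable $Y$ is symmetric and log-concave, with variance $O(1+\ell^2)$. So $\tau\to0$ forces $b=o(1+\ell)$. Restricting to $x_1\ge m-\sqrt m$, we obtain
\[\tr A(\lambda)\ge B_{11}(\lambda)\ge(m-\sqrt m)^2\big(\EE\sech^2(b+\ell g)-O(e^{-m/2})\big).\]
If $\ell$ were bounded along a subsequence, this would be of order $m^2$, contradicting \eqref{eq:Dupper}. Thus $\ell\to\infty$, and
\[\EE\sech^2(b+\ell g)=\frac2\ell\,\EE\,\phi\Big(\frac{b-\xi}\ell\Big)=\frac{2+o(1)}{\sqrt{2\pi}\,\ell}.\]
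Finally $\lambda_1=b/m\to0$ and $|y_2|\le2$, so $|\lambda-y|\ge\ell-3$. Let $\ell_*=(m^2/\sqrt{2\pi})^{1/3}$. By \eqref{eq:basic} and the AM--GM inequality,
\[D^2\ge(1-o(1))\Big(\ell^2+\frac{2\ell_*^3}{\ell}\Big)\ge(3-o(1))\ell_*^2=(c_*^2-o(1))m^{4/3}.\]
This contradicts \eqref{eq:Dupper}.
\end{proof}

\subsection{Existence of Spurious Attractors}
\begin{proof}[Proof of Theorem \ref{thm:general}(c)]
Fix a small $\eta>0$ and let $m\to\infty$. Put $\ell=\ell_*$, $r=(1+\eta)\sqrt2\,\ell$ and $R=\sqrt{(r+1)^2+\ell^2}+1$. For $h\in[1/2,1]$, let
\[S=\{|x_1|\ge R\}\cup Q_h,\qquad Q_h=\{r\le|x_1|\le r+1,\ |x_2|\le h\}.\]
Then $\alpha\ge\Phi(m-R)>\Phi(m-(c_*+\varepsilon)m^{2/3})$, if $\eta$ is small in terms of $\varepsilon$. Consider $\lambda=\ell e_2$. The set is invariant under every coordinate reflection. So $\nabla L(\lambda)$ is parallel to $e_2$, and $A(\lambda),B(\lambda)$ are diagonal.

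We have $\gamma_\lambda(Q_h)\ge ce^{-(R-1)^2/2}$ and $\gamma_\lambda(|x_1|\ge R)\le2e^{-R^2/2}$. Hence $\PP_\lambda(Q_h)=1-O(e^{-R})$. Conditional on the complement of $Q_h$, $x_2\sim\mathcal N(\ell,1)$. Conditional on $Q_h$, its density is proportional to $e^{\ell x_2-x_2^2/2}$ on $[-h,h]$, so $\ell(h-x_2)$ tends to a standard exponential variable, with convergence of moments. Uniformly in $h$, therefore,
\[\partial_2\psi(\lambda)=h+o(1),\qquad A_{11}(\lambda)\ge r^2,\qquad A_{22}(\lambda)\ge(1-o(1))\ell^{-2}.\]
On the other hand, $\partial_2F(\lambda)=\EE_\mu[x_2\tanh(\ell x_2)]\to\sqrt{2/\pi}\in(1/2,1)$. By the intermediate value theorem, some $h$ makes $\lambda$ a fixed point. From $\PP_\mu\le\gamma_\mu/\alpha$ we get
\[B_{11}(\lambda)\le\frac{2(m^2+1)}{\alpha\sqrt{2\pi}\,\ell}=(2+o(1))\ell^2<r^2,\qquad B_{22}(\lambda)=O(\ell^{-3}).\]
For $j\ge3$, $B_{jj}(\lambda)<1=A_{jj}(\lambda)$. So $\lambda$ is a nondegenerate local maximum of $L$, and it is attracting.

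Finally, intersect $S$ with a ball whose radius tends to infinity. Then $\alpha$ converges and $L$ converges locally in $C^2$. The strict bound on $\alpha$ and the nondegenerate maximum both persist.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}(c)]
Let $r=m/2$ and $S=\{x_1\ge r+|x_2|\}$. A union bound gives $\alpha\ge\frac12-\Phi(-m/\sqrt8)$. The function $\bar S$ is even in each coordinate, and $\gamma_\mu\le\PP_\mu\le2\gamma_\mu$ on its support. Write $\rho=|(\lambda_2,\dots,\lambda_d)|$. We show that, for a small absolute constant $\eta$ and all $m\ge C$, the closed cone
\[\mathcal U=\{\lambda:\ m^2\lambda_1^2\le\eta^2|\lambda_2|\rho\}\]
is invariant under $T$. It does not contain $\pm\mu$.

Let $0\ne\lambda\in\mathcal U$, so that $m|\lambda_1|\le\eta\rho$. By rotating the last $d-2$ coordinates or adding one, we may take $d=3$. Put $\lambda'=T(\lambda)$ and $y=\nabla F(\lambda)=\EE_{\lambda'}[x]$.

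\emph{The E-step.} Let $W=\lambda_2x_2+\lambda_3x_3$. Reflect $(x_2,x_3)$, and use $\EE\sech^2(a+\rho g)\le2/(1+\rho)$ for $g\sim\mathcal N(0,1)$ and any $a$. This gives
\[|y_1|=|\lambda_1|\,\EE_\mu\Big[\frac{x_1^2}2\int_{-1}^1\sech^2(W+s\lambda_1x_1)\,ds\Big]\le\frac{Cm^2|\lambda_1|}{1+\rho}\le C\eta m .\]
For $j=2,3$, reflecting $x_j$ gives $y_j=k_j\lambda_j$, where
\[k_j=\EE_\mu\Big[\frac{x_j^2}2\int_{-1}^1\sech^2(\lambda\cdot x-(1-s)\lambda_jx_j)\,ds\Big].\]
Restrict to $|x_1-m|\le1$, $x_j\in[3,4]$ and the remaining coordinate in $[-3,3]$. Taking $sx_j$ as a new variable gives
\[k_j\ge c\int_{m-1}^{m+1}\int_{[-3,3]^2}\sech^2(\lambda_1x_1+\lambda_2z_2+\lambda_3z_3)\,dz\,dx_1\ge\frac c{1+\rho}.\]
The last step uses $|\lambda_1x_1|\le\rho$ and the fact that $[-3,3]^2$ contains every rotation of $[-2,2]^2$.

\emph{The M-step.} Since $|x_1|\ge r$ on the support, $|y_1|=\EE_{\lambda'}|x_1\tanh(\lambda_1'x_1)|\ge r\tanh(r|\lambda_1'|)$. Choose $\eta$ so that $|y_1|\le r/2$. Then $|\lambda_1'|\le2|y_1|/r^2\le1$. Also $\lambda_3'=y_3$. Under $\PP_{\lambda'}$, the density of $t=|x_2|$ is proportional to
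\[\cosh(\lambda_2't)\,\phi(t)\int_0^\infty\cosh(\lambda_1'(r+t+u))\,\phi(r+t+u)\,du .\]
If $|\lambda_2'|\le r/2$, its logarithmic derivative is at most $r/2+1-r\le-r/3$. Comparison with an exponential variable then gives $|y_2|=\EE_{\lambda'}|x_2\tanh(\lambda_2'x_2)|\le18|\lambda_2'|/r^2$. If $|\lambda_2'|>r/2$, we use $|y_2|\le\EE_\mu|x_2|\le2$. In both cases $|\lambda_2'|\ge r|y_2|/4$. Altogether,
\[|\lambda_1'|\le\frac{C|\lambda_1|}{1+\rho},\qquad|\lambda_2'|\ge\frac{cm|\lambda_2|}{1+\rho},\qquad\rho'\ge\frac{c\rho}{1+\rho}.\]
Thus $m^2\lambda_1'^2\le(C/m)\eta^2|\lambda_2'|\rho'$, and $\lambda'\in\mathcal U$ for $m\ge C$.

The cone has nonempty interior, so EM does not converge globally. For a rotation invariant initialization it suffices to consider $g\sim\mathcal N(0,I_d)$. Let $g''=(g_3,\dots,g_d)$. For $d\ge4$,
\[\Pr(g\notin\mathcal U)\le\Pr\Big(|g_2|<\frac{m^2g_1^2}{\eta^2|g''|}\Big)\le\frac{m^2}{\eta^2}\,\EE\frac1{|g''|}\le\frac{Cm^2}{\sqrt d}.\qedhere\]
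\end{proof}

\begin{remark}[More fixed points]\label{rem:more}
For $d\ge2$, no lower bound on $\alpha$ short of $\alpha=1$ guarantees three fixed points. Remove only $\{|x_1|\le\delta,\ 2\le|x_2|\le3\}$. Then $\EE_\mu x_2^2>\EE_0x_2^2$, because the strip $|x_1|\le\delta$ has less mass under $\gamma_\mu$ than under $\gamma_0$. So the maximum of $L$ on the axis $\RR e_2$ is not at $0$. By symmetry it is a fixed point.
\end{remark}

\section{On the Rates of Convergence}
\subsection{Upper Bound}
Fix a unit vector $v$ with $v_1\ge0$. By Remark \ref{rem:dim}, we may take $d=2$. Define
\[u=v\cdot x,\qquad h=\tanh(mx_1)/\bar m,\qquad f=uh,\qquad w=u^2\sech^2(mx_1).\]
By \eqref{eq:gap}, $v^TB(\mu)v=\EE_\mu w$ and $v^T(A(\mu)-B(\mu))v=\bar m^2\Var_\mu f$. Put $M=1+m$ and $\delta=|v-e_1|$. We will use $\delta/\sqrt2\le|v_2|\le\delta$ and $|h|\ge\tanh|x_1|\ge\frac12\min(|x_1|,1)$.

\begin{lemma}[Anti-concentration]\label{lem:anti}
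Let $k\in\RR$, $t>0$ and $a=\max(|k|,t)$. Then, omitting the last term if $\delta=0$,
\[\gamma_\mu(|f-k|\le t)\le CM\min\Big\{\frac t{\sqrt a},\ \frac ta,\ \frac t\delta\log\Big(e+\frac\delta t\Big)\Big\}.\]
\end{lemma}
\begin{proof}
The function $\pi(x)=\phi((|x_1|-m)_+)\phi(x_2)$ dominates $\gamma_\mu$ and is nonincreasing along rays from the origin. Its integral over the plane, or over any line, is at most $CM$. Let $G(s)=\int_{|f|\le s}\pi$.

On $\{|f|\le s\}$ we have $|u|\min(|x_1|,1)\le2s$. For $s<1/2$ this set lies in two strips of width $2\sqrt{2s}$. For fixed $x_1$, it confines $x_2$ to an interval of length at most $Cs/(\delta\min(|x_1|,1))$. Hence
\[G(s)\le CM\min\{\sqrt s,\ 1,\ (s/\delta)\log(e+\delta/s)\}.\]
It remains to show that $\int_{|f-k|\le t}\pi\le16(t/a)G(2a)$. This is immediate if $t\ge|k|/2$, so assume $t<|k|/2$. Along a ray, $f$ has constant sign and $|f(x)|/|x|$ is nondecreasing. The radii with $|f-k|\le t$, if any, thus form an interval $[r_0,r_1]$ with $r_1/r_0\le1+4t/a$. On $[0,r_0]$ we have $|f|\le2a$. By monotonicity of $\pi$,
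\[\int_{r_0}^{r_1}\pi\,r\,dr\le\Big(\frac{r_1^2}{r_0^2}-1\Big)\int_0^{r_0}\pi\,r\,dr\le\frac{16t}a\int_0^{r_0}\pi\,r\,dr .\]
Integrate over the rays.
\end{proof}

\begin{lemma}[Bounding the exceptional set]\label{lem:exc}
Let $k\in\RR$, $0<\eta\le1/8$, $\kappa=\max(\eta,\delta,\sqrt{|k|},|k|)$ and $E=\{(f-k)^2\le\eta^2w,\ u\ne0\}$. Then $\int_Ew\,d\gamma_\mu\le Ce^{-m^2/2}\eta\kappa^2$.
\end{lemma}
\begin{proof}
Since $w\mathbf 1_E$ is even, the integral equals $e^{-m^2/2}N$, where $N=\int_Eu^2\sech(mx_1)\,d\gamma_0$. Define $\theta\in(-\pi/2,\pi/2)$ by $\sin\theta=\tanh(mx_1)$. Then $d\theta=m\sech(mx_1)\,dx_1$, and $E$ is given by $|\sin\theta-\bar mk/u|\le\bar m\eta\cos\theta$.

If two points of $E$ have $\theta<\theta'$ and $k/u'\le k/u$, then $\sin\theta'-\sin\theta\le\bar m\eta(\cos\theta+\cos\theta')$. This says $\tan\frac{\theta'-\theta}2\le\bar m\eta$. Consequently, on any line or half-line along which $k/u$ is nonincreasing in $x_1$,
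\begin{equation}\label{eq:slice}
\int\mathbf 1_E\sech(mx_1)\,dx_1\le2\bar m\eta/m\le2\eta .
\end{equation}
Let $b=u-x_1$. Under $\gamma_0$ it has variance $\delta^2$ and is independent of $u+x_1$, whose variance is at least $2$. So the conditional density of $x_1$ given $b$ is at most $1$.

\emph{Case $k\ge0$.} On $E$ we have $|u|(|h|-\eta)\le k$. If $|h|\le2\eta$, then $|u|\le4\eta+|b|$. If $|h|>2\eta$ and $|u|>2|b|$, then $|x_1|\ge|u|/2$, and so $|u|\min(|u|/2,1)\le4k$. In all cases $u^2\le C(\kappa^2+b^2)$. For fixed $b$, apply \eqref{eq:slice} to the half-lines $u>0$ and $u<0$. Averaging over $b$ gives $N\le C\eta\kappa^2$.

\emph{Case $k<0$.} On $E\cap\{ux_1\ge0\}$ we have $|f|\le|f-k|\le\eta|u|$, so $|x_1|\le2\eta$. This part contributes at most $C\eta(\eta^2+\delta^2)$ to $N$. The remaining part is empty if $\delta=0$. Otherwise $|u|\le|b|\le\delta|x|$ on it, so the joint density of $(u,x_1)$ there is at most $\delta^{-1}e^{-u^2/(2\delta^2)}$. By \eqref{eq:slice} with $u$ fixed, it contributes at most $2\eta\delta^{-1}\int u^2e^{-u^2/(2\delta^2)}du\le C\eta\delta^2$.
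\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}(b)]
Take $k=\EE_\mu f$, $\Lambda=\Lambda(\alpha)$ and $\eta=\alpha/(8\Lambda^{2/3})$. Let $t=\epsilon\kappa$, where $\epsilon=c_1\alpha/(M^2\Lambda)$ and $c_1$ is a small absolute constant. Lemma \ref{lem:anti} bounds $\gamma_\mu(|f-k|\le t)$ by
\[CM\sqrt{\epsilon\eta}\ \text{ if }\kappa=\eta,\qquad CM\epsilon\log(e+1/\epsilon)\ \text{ if }\kappa=\delta,\qquad CM\epsilon\ \text{ otherwise}.\]
Each bound is at most $\alpha/2$ for small $c_1$. As $\bar S\le1$ and $\int\bar S\,d\gamma_\mu=\alpha$,
\[\alpha\Var_\mu f=\int(f-k)^2\bar S\,d\gamma_\mu\ge\frac{\alpha t^2}2\ge\frac{c\,\eta^3\kappa^2}{M^4}.\]
Pointwise, $\eta^2w\le(f-k)^2+\eta^2w\mathbf 1_E$. Lemma \ref{lem:exc} and the bound $M^4e^{-m^2/2}\le C$ give
\[\alpha\eta^2\,\EE_\mu w\le\alpha\Var_\mu f+Ce^{-m^2/2}\eta^3\kappa^2\le C\alpha\Var_\mu f .\]
Hence $R_\mu(v)\le(1+c\bar m^2\eta^2)^{-1}$ for every $v$. The spectral radius is $\max_vR_\mu(v)$, which proves the claim.
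\end{proof}

\subsection{Matching Examples}
\begin{proof}[Proof of Theorem \ref{thm:rates}(c)]
Let $m\le1$. For $d=1$ take $S=[-t,t]$ with $t\le1$. Then $\alpha\asymp t$, and
\[1-R_\mu(1)\le\frac{\EE_\mu[x^2\tanh^2(mx)]}{\EE_\mu[x^2\sech^2(mx)]}\le Cm^2t^2 .\]
For $d\ge2$ and small $\epsilon>0$, put $t=\epsilon\log^{1/3}(1/\epsilon)$ and
\[S=\{|x_1|\le1,\ |x_2|\le1\}\cap\big(\{|x_1|\le t\}\cup\{|x_1x_2|\le\epsilon\}\big).\]
On the square, the Gaussian density of $(x_1,x_2)$ and $\sech^2(mx_1)$ lie between positive absolute constants. So $\alpha\asymp\epsilon\log(1/\epsilon)$, and
\[1-R_\mu(e_2)\le\frac{Cm^2\int_Sx_1^2x_2^2\,dx_1dx_2}{\int_Sx_2^2\,dx_1dx_2}\le Cm^2\,\frac{t^3+\epsilon^3\log(1/\epsilon)}t\le\frac{Cm^2\alpha^2}{\log^{4/3}(e/\alpha)} .\]
In both families $\alpha$ is continuous in the parameter, so it takes every sufficiently small value.
\end{proof}

\section{Conclusion}
Truncation can trap EM even for two symmetric components, and we have determined how much truncation this takes at large separation: half of the mass for convex sets, and $\exp(-m^2/2+(c_*+o(1))m^{5/3})$ of it in general. We have also found the optimal dependence of the local rate on $\alpha$. The following questions remain.
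\begin{itemize}
\item Moderate separation: does $\alpha>1/2$ give global convergence for convex sets for every $m$?
\item Unbounded sets: is bounded support needed for the convergence statement in Theorem \ref{thm:general}(b)?
\item Finite samples: how many samples and iterations does randomly initialized EM need under the conditions of Theorem \ref{thm:convex}?
\end{itemize}

\appendix
\section{Proof of Lemma \ref{lem:logconcave}}\label{app}
We may assume that $[a,b]$ is the support of $U$ and that $0<p<1$. Put $q=1-p$. Let $Q$ be the quantile function of $U$ and let $I=1/Q'$. Log-concavity of $U$ implies that $I$ is concave on $(0,1)$ \cite{B96}.

Given its mean, $s$ maximizes $\EE[Us]$ by being the sign of $U-Q(q)$. With $k(t)=pq-|t-q|$, integration by parts gives
\[\EE[Us]\le-\int_0^1Qk'\,dt=p^2b-q^2a+\int_0^1\frac kI\,dt .\]
We must show that the last integral is nonpositive.

A standard crossing argument reduces this to affine $I$. The function $k$ is nonnegative exactly on $[q-pq,q+pq]$. Let $\tilde I$ be the affine function that agrees with $I$ at the ends of this interval. Then $I\ge\tilde I$ inside the interval and $I\le\tilde I$ outside, so $k/I\le k/\tilde I$. Moreover $\tilde I>0$ on $[0,1]$, because $1/I$ is integrable. After scaling, and replacing $(t,q)$ by $(1-t,1-q)$ if necessary, $\tilde I(t)=1+\kappa t$ with $\kappa\ge0$. By continuity we may assume $\kappa>0$.

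Let $\omega=\log(1+\kappa)$. The distribution function with density proportional to $1/\tilde I$ is $G(t)=\omega^{-1}\log(1+\kappa t)$. The desired inequality $\int k\,dG\le0$ becomes
\[\Delta(q):=\int_0^qG\,dt+\int_q^1(1-G)\,dt-q(1-q)\ge0 .\]
Since $\Delta'(q)=2(G(q)+q-1)$, it suffices to check the point $q_0$ with $G(q_0)=1-q_0$.

Consider the reflected curve $\tilde G(t)=1-G^{-1}(1-t)=(1-e^{-\omega t})/(1-e^{-\omega})$. The difference $G-\tilde G$ vanishes at $0$, $q_0$ and $1$, so its derivative has a zero in $(0,q_0)$ and a zero in $(q_0,1)$. The function $\log(G'/\tilde G')=\omega t-\log(1+\kappa t)+\text{const}$ is strictly convex. Hence these are the only zeros, and $G'-\tilde G'$ has signs $+,-,+$. It follows that $G\le\tilde G$ on $[q_0,1]$. Therefore
\[\int_0^{q_0}G\,dt+\int_{q_0}^1(1-G)\,dt\ge\int_0^{q_0}G\,dt+\int_0^{G(q_0)}G^{-1}\,dt=q_0G(q_0)=q_0(1-q_0),\]
so $\Delta(q_0)\ge0$. \qed
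\end{document}
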